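# Pareto Fronts of Convex Quasi-Analytic Heterogeneous Problems from Fewer Function Values than Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how many values of an expensive black-box objective are needed to estimate the Pareto front of a heterogeneous multiobjective problem in the image space, without computing efficient points. The number of objectives and the accuracy are fixed, the number $n$ of variables grows, function values are exact, and randomization is allowed.

For strongly convex quadratic objectives with known spectral bounds, the answer is $n^{1-1/P}$ up to a polylogarithmic factor. Here $P$ is the number of Chebyshev iterations belonging to the prescribed relative accuracy, and the accuracies at which $P$ jumps are excluded. The lower bound holds for all adaptive algorithms.

For convex objectives on a ball whose derivatives obey a log-convex sequence of dimension-free bounds, $o(n)$ values suffice for every fixed accuracy if and only if these bounds define a quasi-analytic class. In that case $O(n^{1-c})$ values suffice for some $c>0$.

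**Key Words:** multiobjective optimization, heterogeneous optimization, derivative-free algorithm, ideal point, evaluation complexity, quasi-analytic functions

**Mathematics subject classifications (MSC 2010):** 90C29, 90C56, 90C60, 26E10

## 1 Introduction

Multiobjective problems in engineering often combine an objective that requires a long simulation with objectives given by formulas, see the survey [1]. Thomann and Eichfelder [16] proposed a trust region method for such heterogeneous problems which is steered in the image space. It builds quadratic models, computes their ideal point over the trust region, and solves a Pascoletti–Serafini problem [13] in the direction of that point. The model of the expensive function requires $(n+1)(n+2)/2$ interpolation points. The method returns one solution, and its authors ask how more of the front can be obtained at an acceptable cost.

What a decision maker first wants from a front lies in the image space: how much each objective can gain, and at what price in the others. These are a few numbers, whereas an efficient point has $n$ coordinates. Direct search methods [3] and derivative-free trust region methods [14] nevertheless reach the former through the latter, and even a linear interpolation model takes $n+1$ values [2]. The recent lower bounds for exact function values in [5, 17] also concern the computation of points. For points, a cost proportional to $n$ is unavoidable (Remark 2.1). We show that the front can be much cheaper, and we determine when it is.

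The first result concerns quadratic objectives whose Hessians have their spectra in a known interval $[\mu,L]$ with $0<\mu<L$. With $\kappa=L/\mu$ and the Chebyshev polynomials $T_P$, let

$$\varepsilon_P:=1\Big/\,T_P\Big(\frac{\kappa+1}{\kappa-1}\Big),\qquad P=0,1,2,\dots \tag{1}$$

Fix a relative accuracy $\varepsilon_P<\varepsilon<\varepsilon_{P-1}$. Then $O(n^{1-1/P})$ expensive values give the whole front, for all trust region radii at once (Theorem 3.1). For $P\ge2$ and large $n$, no algorithm obtains even the ideal point from $n^{1-1/P}/(\log n)^4$ values (Theorem 4.1). For example, if $\kappa=4$, then an accuracy of 25% costs about $n^{1/2}$ values and an accuracy of 10% costs about $n^{2/3}$.

The second result concerns convex objectives on the unit ball with $\|D^rf_i\|\le M_r$ for all $r\ge1$, where $(M_r)$ is log-convex and independent of $n$. If $\sum_r M_r/M_{r+1}=\infty$, as for analytic bounds, then every fixed additive accuracy is reached with $O(n^{1-c})$ values for some $c>0$ (Theorem 3.2). If the series converges, then $n/12$ values are necessary for every sufficiently small accuracy. Without convexity, $\Omega(n)$ values are necessary even for quadratics (Theorem 4.2).

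The closest earlier work is that of Kong and Valiant [9]. They estimate the optimal value of a well-conditioned least squares problem from $n^{1-\Theta(1/\log(1/\varepsilon))}$ independent samples and prove a lower bound of the same form. The idea of combining unbiased moment estimators with polynomial approximation is taken from there. Related estimators appear in matrix sketching [10]. In [9] each sample consists of $n+1$ numbers and cannot be chosen. Here each evaluation returns one number and may depend on all earlier ones. To our knowledge, the sublinear bounds in this model, the exact exponent and the role of quasi-analyticity are new.

Our hard instances combine Chebyshev extremal measures, as in [12], with deformed Gaussian matrices, as in [15]. The main new step in the lower bound is to replace an arbitrary adaptive experiment by an extended Kalman filter, and then to compare two such filters.

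Section 2 fixes the setting. Section 3 presents the algorithms and Section 4 the lower bounds. Section 5 comments on numerical aspects, and Section 6 concludes.

## 2 Problem statement and basic definitions

We consider

$$\min_{x\in B_\delta} f(x),\qquad f=(f_1,\dots,f_q)^\top,\quad B_\delta=\{x\in\mathbb R^n:\|x\|\le\delta\},\quad \delta\in(0,\infty]. \tag{MOP}$$

The origin plays the role of the current iterate. The function $f_1$ is expensive and $f_2,\dots,f_q$ are cheap.

An *algorithm with $k$ evaluations* knows the cheap functions and receives exact values of $f_1$ at no more than $k$ points. Each point may depend measurably on the earlier answers and on a random seed. All other computations are free. The algorithm must reach the required accuracy with probability at least $2/3$ on every instance of the class considered.

Vectors carry the Euclidean norm, and matrices and multilinear forms carry the operator norm. The Frobenius norm and inner product are written $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. Let $\Lambda$ be the unit simplex in $\mathbb R^q$, with vertices $e^1,\dots,e^q$.

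**Definition 2.1** The *gain function* of (MOP) is
$$G_\delta(\lambda):=\sup_{x\in B_\delta}\lambda^\top\big(f(0)-f(x)\big),\qquad\lambda\in\Lambda .$$

The gain function contains the front and both image space quantities used in [16].

**Lemma 2.1** *Let the objectives be continuous and convex, and strongly convex if $\delta=\infty$.*

*(i) The ideal point has the components $f_i(0)-G_\delta(e^i)$.*

*(ii) $f(B_\delta)+\mathbb R^q_+=\{y:\lambda^\top(y-f(0))\ge-G_\delta(\lambda)\text{ for all }\lambda\in\Lambda\}$.*

*(iii) For $r\in\operatorname{int}\mathbb R^q_+$, the Pascoletti–Serafini value $\min\{t: f(0)+tr\in f(B_\delta)+\mathbb R^q_+\}$ equals $-\min_{\lambda\in\Lambda}G_\delta(\lambda)/\lambda^\top r$.*

*Proof.* Statement (i) is the definition of the ideal point. The left-hand set in (ii) is closed and convex, so (ii) follows by separation. Inserting $y=f(0)+tr$ gives (iii). □

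An additive error $\varepsilon$ in $G_\delta$ therefore locates the front up to a shift by $\pm\varepsilon(1,\dots,1)^\top$. A relative error $\varepsilon$ locates it up to a dilation by $1\pm\varepsilon$ about $f(0)$.

**Definition 2.2** For $0<\mu<L$, the class $\mathcal Q(\mu,L)$ consists of the functions $x\mapsto a+b^\top x+\frac12x^\top Ax$ with $\mu I\preceq A\preceq LI$. They may be evaluated anywhere.

For a positive log-convex sequence $M=(M_r)_{r\ge1}$, the class $\mathcal C(M)$ consists of the convex $C^\infty$ functions on $B_1$ whose derivatives of order $r$ have norm at most $M_r$, for all $r\geq1$. They may be evaluated in $B_1$. The class is called *quasi-analytic* if $\sum_rM_r/M_{r+1}=\infty$.

The bounds $M_r=R^rr!$ define a quasi-analytic class. For suitable $R$, it contains the convex quadratics with prescribed bounds on $\|b\|$ and $\|A\|$, and all averages of logistic losses with normalized data. The Gevrey bounds $M_r=(r!)^a$ with $a>1$ do not define a quasi-analytic class.

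We use the Denjoy–Carleman theorem in the following form [7, Theorems 1.3.5 and 1.3.8].

**Lemma 2.2** *Let $(M_j)_{j\ge0}$ be positive and log-convex.*

*(i) Suppose $\sum M_j/M_{j+1}=\infty$. If $\varphi\in C^\infty[0,1]$ satisfies $|\varphi^{(j)}|\le M_j$ and $\varphi^{(j)}(0)=0$ for all $j\geq0$, then $\varphi=0$.*

*(ii) Suppose the series converges. Then every nondegenerate interval contains the support of a nonzero smooth function $u\ge0$ with $|u^{(j)}|\le M_j$ for all $j\geq0$.*

The next fact is standard.

**Lemma 2.3** *Let $v\in\mathbb R^n$ have a rotation invariant law. Let $x_1,\dots,x_k$ be chosen adaptively from the values $v^\top x_t$ and from randomness independent of $v$. Then the orthogonal projector $\Pi$ onto their span satisfies $\mathbb E\|\Pi v\|^2\le\frac kn\mathbb E\|v\|^2$.*

*Proof.* We may take $k\le n$ and the $x_t$ orthonormal. Given the first $t$ values, the component of $v$ orthogonal to $x_1,\dots,x_t$ is rotation invariant in that orthogonal complement. By induction, the observed values have the law of the first $k$ coordinates of $v$. □

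**Remark 2.1** Let $f_1(x)=\mu(\frac12\|x\|^2-v^\top x)$ with $v$ uniform on the unit sphere. Regard the output $x$ of an algorithm with $k$ evaluations as one more query. Then
$$f_1(0)-f_1(x)\le\tfrac\mu2\|\Pi v\|^2=\|\Pi v\|^2\,G_\infty(e^1).$$
By Lemma 2.3, the point $x$ realizes in expectation at most the fraction $(k+1)/n$ of the ideal gain.

## 3 Algorithm description

Both algorithms express the gain function approximately through finitely many contractions of derivatives at the origin. We first show how one such contraction is estimated.

### 3.1 Tree values

Consider a tree with $E\ge1$ edges. Each vertex $w$ of degree $d$ carries a $d$-linear form $F_w$ on $\mathbb R^n$, with one argument for each incident edge. Choose a root. For a non-root vertex $w$ with children $w_1,\dots,w_r$, define the *rooted tree vector*
$$x_w:=F_w[x_{w_1},\dots,x_{w_r},\,\cdot\,]\in\mathbb R^n .$$
The *value* of the tree is the form at the root applied to the vectors of its children. For example, $b^\top A^jb$ is the value of a path with $j+1$ edges.

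---

**Algorithm 1** Estimation of a tree value

**Input:** a tree with forms $F_w$, a sample size $k$.

**Step 1: Sketching.** Visit the non-root vertices, children before parents. At $w$, draw fresh independent vectors $\xi_1,\dots,\xi_k\sim N(0,I)$ and set
$$z_w:=\frac1k\sum_{j=1}^kF_w[z_{w_1},\dots,z_{w_r},\xi_j]\,\xi_j .$$

**Step 2: Output.** Apply the form at the root to the vectors $z_w$ of its children.

---

The algorithm evaluates forms $Ek+1$ times. For $k\ll n$ the vectors $z_w$ consist almost entirely of noise. This noise is spread over all $n$ directions, however, and the final scalar sees little of it.

**Lemma 3.1** *Let $\|F_w\|\le\beta_w$ for all $w$, and let $\eta\in(0,1)$. There is a constant $C=C(E,\eta)$ such that for $k\ge Cn^{1-1/E}$ the output differs from the tree value by at most $\eta\prod_w\beta_w$, with probability at least $1-\eta$. This remains true if each evaluation of $F_w$ has an error of at most $\tau\beta_w$ times the product of the norms of its arguments, where $\tau\le n^{-E}/C$.*

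*Proof.* By homogeneity let all $\beta_w=1$, so that $\|x_w\|\le1$.

Let $F$ be a form of norm at most one. Let $z_1,\dots,z_r$ be independent, with means of norm at most one and with covariances $\preceq c_jI$. Expand $F[z_1,\dots,z_r]$ according to the set $S$ of arguments in which the centered vector is taken. The terms are uncorrelated, and an $s$-linear form of norm at most one has squared Frobenius norm at most $n^{s-1}$. Hence
$$\operatorname{Var}F[z_1,\dots,z_r]\le\sum_{S\ne\emptyset}n^{|S|-1}\prod_{j\in S}c_j=\frac1n\Big(\prod_j(1+nc_j)-1\Big). \tag{2}$$

Let $e_w$ be the number of vertices in the subtree rooted at $w$. We claim that $\mathbb Ez_w=x_w$ and $\operatorname{Cov}z_w\preceq c_wI$, where $1+nc_w=(1+2n/k)^{e_w}$.

Assume this for the children of $w$. Put $\Theta=(1+2n/k)^{e_w-1}$ and $y=F_w[z_{w_1},\dots,z_{w_r},\cdot]$. Then $\mathbb Ey=x_w$, and (2) gives $\operatorname{Cov}y\preceq\frac{\Theta-1}nI$. Thus $\mathbb E\|y\|^2\le\Theta$. Given $y$, the vector $z_w$ has mean $y$ and covariance $(yy^\top+\|y\|^2I)/k$. So $\operatorname{Cov}z_w\preceq(\frac{\Theta-1}n+\frac{2\Theta}k)I$, which is the claim.

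By (2) at the root, the output is unbiased and has variance at most
$$\frac{(1+2n/k)^E-1}{n}\le(1+2/C)^E-1 .$$
For large $C$, Chebyshev's inequality gives an error of at most $\eta/2$ with probability at least $1-\eta/2$.

Now allow evaluation errors. With probability at least $1-\eta/2$, we have $\frac1k\sum_j\|\xi_j\|^2\le\Omega:=2En/\eta$ at all non-root vertices. On this event, induction gives $\|z_w\|\le\Omega^{e_w}$ and shows that the errors change $z_w$ by at most $((1+\tau)^{e_w}-1)\Omega^{e_w}$. The output changes by at most $((1+\tau)^{E+1}-1)\Omega^E$, which is at most $\eta/2$ for large $C$. □

### 3.2 Quadratic objectives

**Theorem 3.1** *Let $P\ge1$ and $\varepsilon>\varepsilon_P$. There is an algorithm with $O(n^{1-1/P})$ evaluations which, for $f_1,\dots,f_q\in\mathcal Q(\mu,L)$, returns with probability at least $2/3$ a function $\hat G$ satisfying*
$$|\hat G_\delta(\lambda)-G_\delta(\lambda)|\le\varepsilon\,G_\delta(\lambda)\qquad\text{for all }\lambda\in\Lambda,\ \delta\in(0,\infty].$$
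*The implied constant depends only on $q,\kappa,P$ and $\varepsilon$.*

*Proof.* Let $b_i$ and $A_i$ be the gradient and Hessian of $f_i$ at $0$, and let $b_\lambda$ and $A_\lambda$ be their weighted sums. The expensive forms are evaluated exactly by
$$b_1^\top x=\tfrac12\big(f_1(x)-f_1(-x)\big),\qquad x^\top A_1y=f_1(x+y)-f_1(x)-f_1(y)+f_1(0).$$

Put $\Phi(\lambda,\nu)=b_\lambda^\top(A_\lambda+\nu I)^{-1}b_\lambda$. Lagrangian duality gives
$$2G_\delta(\lambda)=\inf_{\nu\ge0}\big(\Phi(\lambda,\nu)+\nu\delta^2\big)\quad(\delta<\infty),\qquad 2G_\infty(\lambda)=\Phi(\lambda,0).$$
All terms are nonnegative. So it suffices to estimate $\Phi$ with relative error $\varepsilon$, uniformly in $\lambda$ and $\nu$.

Let $v_1,\dots,v_r$ be an orthonormal basis of the span of $b_2,\dots,b_q$. Evaluate the numbers $b_1^\top v_l$, and let $v_0$ be the component of $b_1$ orthogonal to this span. The form $x\mapsto v_0^\top x$ can then be evaluated as well. Moreover, $b_\lambda=\sum_{l=0}^r\gamma_l(\lambda)v_l$ is an orthogonal sum with known coefficients.

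Apply Lemma 3.1 to all the numbers $v_l^\top A_{i_1}\cdots A_{i_j}v_{l'}$ with $0\le j\le P-1$. They are values of paths with at most $P$ edges, and their number depends only on $q$ and $P$. For any fixed $\eta>0$, therefore, $O(n^{1-1/P})$ evaluations give all of them with errors at most $\eta L^j\|v_l\|\|v_{l'}\|$, with probability at least $2/3$. Expanding in $\lambda$, we obtain $b_\lambda^\top A_\lambda^jb_\lambda$ for all $\lambda$ with error at most
$$\eta L^j\Big(\sum_l|\gamma_l(\lambda)|\,\|v_l\|\Big)^2\le q\eta L^j\|b_\lambda\|^2. \tag{3}$$

The function
$$\pi_\nu(s):=\frac1{s+\nu}\left(1-T_P\Big(\frac{L+\mu-2s}{L-\mu}\Big)\Big/\,T_P\Big(\frac{L+\mu+2\nu}{L-\mu}\Big)\right)$$
is a polynomial of degree $P-1$ with $|1-(s+\nu)\pi_\nu(s)|\le\varepsilon_P$ on $[\mu,L]$. Hence $b_\lambda^\top\pi_\nu(A_\lambda)b_\lambda$ approximates $\Phi(\lambda,\nu)$ with relative error $\varepsilon_P$.

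Since $|\pi_\nu|\le2/(\mu+\nu)$ on $[\mu,L]$, its coefficients in the variable $s/L$ are bounded by $C(P,\kappa)/(\mu+\nu)$. Also $\Phi(\lambda,\nu)\ge\|b_\lambda\|^2/(\kappa(\mu+\nu))$. So the errors (3) add a relative error of at most $C(q,P,\kappa)\eta$. For small $\eta$ this is less than $\varepsilon-\varepsilon_P$. □

### 3.3 Quasi-analytic objectives

Quasi-analyticity allows us to replace a function on the whole ball by a fixed linear combination of its Taylor terms. The combination does not depend on the dimension.

**Lemma 3.2** *Let $\mathcal C(M)$ be quasi-analytic and let $\eta>0$. There are numbers $c_0,\dots,c_p$, depending only on $M$ and $\eta$, such that for every $n$ and every $g\in\mathcal C(M)$ the polynomial*
$$\tilde g(x):=\sum_{j=0}^p\frac{c_j}{j+1}D^{j+1}g(0)[x,\dots,x]$$
*satisfies $\|\nabla\tilde g-\nabla g\|\le\eta$ and $|\tilde g-g+g(0)|\le\eta$ on $B_1$.*

*Proof.* Consider the space of all $\varphi\in C^\infty[0,1]$ for which $\|\varphi\|_*:=\sup_{j\ge0}\|\varphi^{(j)}\|_\infty/M_{j+1}$ is finite. By the Arzelà–Ascoli theorem, its unit ball is compact in the $C^\infty$ topology.

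There is a $p$ such that $|\varphi(1)|\le\eta\|\varphi\|_*$ whenever $\varphi(0)=\dots=\varphi^{(p)}(0)=0$. Otherwise, a limit of normalized counterexamples would contradict Lemma 2.2(i). By the Hahn–Banach theorem, the functional $\varphi\mapsto\varphi(1)$ on this subspace has an extension of norm at most $\eta$ to the whole space. The difference between $\varphi(1)$ and the extension vanishes on the subspace, so it has the form $\sum_{j\le p}c_j\varphi^{(j)}(0)$. Thus
$$\Big|\varphi(1)-\sum_{j\le p}c_j\varphi^{(j)}(0)\Big|\le\eta\|\varphi\|_* .$$
Taking $\varphi(t)=w^\top\nabla g(tx)$ with $x,w\in B_1$ gives the first estimate. Integration along rays gives the second. □

**Theorem 3.2** *Let $\mathcal C(M)$ be quasi-analytic and let $\varepsilon>0$. There are $c,C>0$, depending only on $M,q$ and $\varepsilon$, and an algorithm with $Cn^{1-c}$ evaluations with the following property. For $f_1,\dots,f_q\in\mathcal C(M)$ it returns, with probability at least $2/3$, a function $\hat G$ with $|\hat G(\lambda)-G_1(\lambda)|\le\varepsilon$ for all $\lambda\in\Lambda$.*

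*Proof.* We describe a gradient method that is never executed and serves only to define a polynomial. Choose $\gamma\le1/(2M_1)$, then $\eta\le M_1$, and then an integer $T$, such that
$$\frac1{2\gamma T}+2\gamma M_1^2+7\eta\le\frac\varepsilon2 .$$
Let $f_\lambda=\sum\lambda_if_i$ and $\tilde f_\lambda=\sum\lambda_i\tilde f_i$, with $\tilde f_i$ from Lemma 3.2. By the Weierstrass theorem there is a polynomial $\pi$ with $0\le\min\{1,s^{-1/2}\}-\pi(s)\le\gamma\eta$ on $[0,4]$. Define
$$x_1=0,\qquad z_t=x_t-\gamma\nabla\tilde f_\lambda(x_t),\qquad x_{t+1}=\pi(\|z_t\|^2)\,z_t .$$
By induction, $\|z_t\|\le2$, and $x_{t+1}$ lies in $B_1$ within distance $2\gamma\eta$ of the projection of $z_t$ onto $B_1$.

Let $x^*$ minimize $f_\lambda$ on $B_1$. Convexity of $f_\lambda$ and Lemma 3.2 give
$$\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-2\gamma\big(f_\lambda(x_t)-f_\lambda(x^*)-2\eta\big)+4\gamma^2M_1^2+8\gamma\eta .$$
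Summing over $t$ and using Lemma 3.2 once more, we find that $\Psi:=-\frac1T\sum_{t=1}^T\tilde f_\lambda(x_t)$ differs from $G_1(\lambda)$ by at most $\varepsilon/2$.

Consider trees whose vertices carry the forms $D^df_i(0)$. Inserting rooted tree vectors into all but one argument of such a form gives a rooted tree vector. Inserting them into all arguments gives a tree value, and so does taking the inner product of two of them. By induction, each $x_t$ is a combination of rooted tree vectors whose coefficients are polynomials in $\lambda$ and in tree values. Hence $\Psi$ is a polynomial in $\lambda$ and finitely many tree values.

This polynomial and these trees depend only on $M,q$ and $\varepsilon$, and the tree values are bounded in terms of $M$. By uniform continuity, it suffices to estimate each tree value to a fixed accuracy.

For unit vectors $y_1,\dots,y_d$ and $0<h\le1/d$, the difference quotient
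$$h^{-d}\sum_{S\subseteq\{1,\dots,d\}}(-1)^{d-|S|}f_1\Big(h\sum_{j\in S}y_j\Big)$$
approximates $D^df_1(0)[y_1,\dots,y_d]$ with error at most $hdM_{d+1}$. It uses $2^d$ values in $B_1$. For small $h$, Lemma 3.1 applies and proves the theorem with $c=1/E$, where $E$ is the largest number of edges that occurs. □

## 4 Lower bounds

All lower bounds concern the single number $G_\delta(e^1)$, so the cheap objectives may be arbitrary fixed functions. In Subsections 4.1 to 4.3 we fix $P\ge2$, $\varepsilon<\varepsilon_{P-1}$ and $\delta\in(0,\infty]$, and we put
$$p=\lceil P/2\rceil,\qquad \ell=\log n,\qquad \rho=(n\ell^3)^{-1/P},\qquad k=\lfloor n\rho/\ell^2\rfloor . \tag{4}$$
Throughout, $n$ is sufficiently large, and $C$ denotes constants depending only on $\mu,L,P$ and $\varepsilon$.

### 4.1 The hard instances

**Lemma 4.1** *There are $\sigma>0$ and symmetric tridiagonal $p\times p$ matrices $J,J'$ with spectra in $[\mu+3\sigma,L-3\sigma]$ such that $J_{ij}=J'_{ij}$ for $i+j<P$ and*
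$$(1-\varepsilon)\big((J^{-1})_{11}-3\sigma/\mu^2\big)>(1+\varepsilon)\big((J'^{-1})_{11}+3\sigma/\mu^2\big). \tag{5}$$

*Proof.* Let $\chi$ be the Chebyshev polynomial of degree $P-1$ for the interval $[\mu+3\sigma,L-3\sigma]$, normalized by $\chi(0)=1$. It takes the values $\pm\tilde\varepsilon$ alternately at points $s_1<\dots<s_P$ of this interval, and $\tilde\varepsilon\to\varepsilon_{P-1}$ as $\sigma\to0$.

The divided difference weights $w_j$ at these points alternate in sign and annihilate all polynomials of degree at most $P-2$. Normalize them so that $w_j\chi(s_j)>0$ and $\sum|w_j|=2$. Their positive and negative parts are probability measures $\alpha,\alpha'$ with the same moments up to order $P-2$. Since $(1-\chi(s))/s$ has degree $P-2$, the integrals $\theta=\int s^{-1}d\alpha$ and $\theta'=\int s^{-1}d\alpha'$ satisfy $\theta-\theta'=\tilde\varepsilon(\theta+\theta')$. For small $\sigma$ this gives
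$$(1-\varepsilon)\theta-(1+\varepsilon)\theta'=(\tilde\varepsilon-\varepsilon)(\theta+\theta')\ge2(\tilde\varepsilon-\varepsilon)/L>6\sigma/\mu^2 .$$

Let $J,J'$ be the Jacobi matrices of $\alpha,\alpha'$, see [6]. If one measure has only $p-1$ atoms, extend its matrix by a decoupled diagonal entry $(L+\mu)/2$. Then $(J^{-1})_{11}=\theta$ and $(J'^{-1})_{11}=\theta'$. The entry $(i,j)$ of a Jacobi matrix is determined by the moments up to order $i+j-1$, which proves the remaining claim. □

Let $c=(L+\mu)/2$, $H=(J-cI)/\sigma$ and $H'=(J'-cI)/\sigma$. Let $g_1,\dots,g_p\sim N(0,I_n)$ and $W=(Z+Z^\top)/(2\sqrt n)$ be independent, where $Z$ has independent standard normal entries. The first random instance is $f_1(x)=b^\top x+\frac12x^\top Ax$ with
$$b=\frac{\beta g_1}{\sqrt n},\qquad A=cI+\sigma W+\frac\sigma{\sqrt n}S(g),\qquad S(g):=\frac1{\sqrt n}\sum_{i,j=1}^pH_{ij}g_ig_j^\top, \tag{6}$$
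where $\beta=\min\{1,\delta\mu/2\}$. The second instance uses $H'$ in place of $H$, and all its quantities carry a prime.

With probability tending to one, $\|W\|\le2$ and the vectors $g_i/\sqrt n$ are orthonormal up to an error $o(1)$. Then $f_1\in\mathcal Q(\mu,L)$, its minimizer lies in $B_\delta$, and
$$\big|2\beta^{-2}G_\delta(e^1)-(J^{-1})_{11}\big|\le3\sigma/\mu^2 .$$
The same holds for $J'$. By (5), an estimate with relative error $\varepsilon$ distinguishes the two instances. We show that $k$ evaluations cannot do so.

Let $x_1,\dots,x_k$ be the query points and let $\Pi_t$ be the projector onto the span of $x_1,\dots,x_t$. We reveal $g_1^\top x_t$ and $x_t^\top Ax_t$ separately. Gram–Schmidt orthogonalization of the matrices $x_tx_t^\top$ gives symmetric matrices $N_t=\Pi_tN_t\Pi_t$. They are orthonormal, except that we set $N_t=0$ for a redundant query. Revealing the values $x_t^\top Ax_t$ amounts to revealing
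$$y_t=\frac{\sqrt n}\sigma\langle N_t,A-cI\rangle=\langle N_t,S(g)\rangle+\xi_t . \tag{7}$$
Given $g$, the $\xi_t$ are independent standard normal variables, since they are adaptively chosen orthonormal functionals of $Z$. When $N_t=0$, we let $y_t=\xi_t$ be fresh noise.

The first $t$ answers depend on $g_1$ only through $\Pi_tg_1$. Lemma 2.3 therefore gives $\mathbb E\|\Pi_kg_1\|^2\le k$. We abort the experiment as soon as $\|\Pi_tg_1\|^2>k\ell$, which happens with probability at most $1/\ell$. From then on we set $N_t=0$ and keep the previous projector.

Now fix $g_1$ and the seed. Then $N_t$ and $\Pi_t$ are functions of $y_1,\dots,y_{t-1}$, and $\|\Pi_kg_1\|^2\le k\ell\le n\rho$ always holds. Let $\mathbb P$ be the joint law of $h=(g_2,\dots,g_p)$ and $y=(y_1,\dots,y_k)$ under (7). It remains to show that the laws of $y$ under $\mathbb P$ and $\mathbb P'$ have total variation distance $o(1)$, uniformly in $g_1$ and the seed.

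### 4.2 A Gaussian surrogate

For a sequence of vectors or matrices $X_1,X_2,\dots$, put $X_0=0$ and
$$\|X\|_V^2:=\max_{0=t_0<t_1<\dots<t_r}\ \sum_{j=1}^r\|X_{t_j}-X_{t_{j-1}}\|_F^2 .$$
Every term satisfies $\|X_t\|_F\le\|X\|_V$. Consequently $\|XY^\top\|_V\le2\|X\|_V\|Y\|_V$ for sequences of vectors. The next lemma is a Bessel inequality of Rademacher–Menshov type for a moving target.

**Lemma 4.2** *For all matrices $X_1,\dots,X_t$ with $t\le k$, we have $\sum_{\tau\le t}\langle N_\tau,X_\tau\rangle^2\le C\ell^2\|X\|_V^2$.*

*Proof.* Write $X_\tau$ as a sum of increments over at most $C\ell$ dyadic intervals of distinct lengths, and apply the Cauchy–Schwarz inequality. For a fixed interval with increment $D$, Bessel's inequality gives $\sum_\tau\langle N_\tau,D\rangle^2\le\|D\|_F^2$. Intervals of one length are disjoint and hence contribute at most $\|X\|_V^2$. There are at most $C\ell$ lengths. □

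We define a second law $\mathbb Q$ of $(h,y)$ by linearizing (7) at the current conditional mean. Under $\mathbb Q$, the vector $h$ is again standard normal. Recursively, put
$$m_{t,1}=\Pi_tg_1,\qquad m_{t,i}=\mathbb E_{\mathbb Q}[g_i\mid y_1,\dots,y_{t-1}]\quad(i\ge2),$$
$$\hat y_t=\langle N_t,S(m_t)\rangle,\qquad a_{t,i}=\frac2{\sqrt n}\sum_jH_{ij}N_tm_{t,j}\quad(i\ge2), \tag{8}$$
and let
$$y_t=\hat y_t+\sum_{i\ge2}a_{t,i}^\top(g_i-m_{t,i})+\xi_t .$$

Given the past, this observation is affine in $h$, so the Kalman filter is exact under $\mathbb Q$. Write $a_t=(a_{t,i})_{i\ge2}$. The conditional law of $h$ is normal with covariance $\Sigma_t$, where $\Sigma_1=I$, and the conditional law of $y_t$ is $N(\hat y_t,s_t^2)$. The recursion is
$$s_t^2=1+a_t^\top\Sigma_ta_t,\qquad K_t=\Sigma_ta_t/s_t,\qquad\Sigma_{t+1}=\Sigma_t-K_tK_t^\top,\qquad m_{t+1,i}=m_{t,i}+K_{t,i}\zeta_t\quad(i\ge2). \tag{9}$$
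The innovations $\zeta_t=(y_t-\hat y_t)/s_t$ are independent and standard normal.

Let $\mathcal A$ and $\mathcal K$ be the matrices with rows $a_t^\top$ and $K_t^\top$, and let $\mathcal A_i$ and $\mathcal K_i$ be their block columns. The filter computes a Cholesky factorization, see [8]:
$$I+\mathcal A\mathcal A^\top=RR^\top,\qquad R\text{ lower triangular},\quad R_{tt}=s_t,\qquad\mathcal K=R^{-1}\mathcal A . \tag{10}$$
This is an algebraic identity in $a_1,a_2,\dots$, so it holds along every path. We have $\|R^{-1}\|\le1$. Also $\|\mathcal K\|\le1$, because $\Sigma_{k+1}\succeq0$.

**Lemma 4.3** *The Kullback–Leibler divergence satisfies $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le Ck\ell^2/n$.*

*Proof.* Since $S$ is quadratic and $N_t(g_1-m_{t,1})=0$, the chain rule gives $\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac12\sum_t\mathbb E_{\mathbb Q}r_t^2$ with
$$r_t=\frac1{\sqrt n}\sum_{i,j\ge2}H_{ij}(g_i-m_{t,i})^\top N_t(g_j-m_{t,j}).$$
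Given the past, $r_t$ is a quadratic form in a centered normal vector with covariance $\Sigma_t\preceq I$. Its conditional variance is at most $2\|H\|_F^2/n$. Its conditional mean is
$$\frac1{\sqrt n}\Big(\sum_{i\ge2}H_{ii}\operatorname{tr}N_t-\langle N_t,Y_t\rangle\Big),\qquad Y_t=\sum_{\tau<t}\sum_{i,j\ge2}H_{ij}K_{\tau,i}K_{\tau,j}^\top .$$
Bessel's inequality gives $\sum_t(\operatorname{tr}N_t)^2=\sum_t\langle N_t,\Pi_k\rangle^2\le k$. Since $\|\mathcal K\|\le1$, the increment of $Y$ over an interval of length $r$ has squared Frobenius norm at most $Cr$. Thus $\|Y\|_V^2\le Ck$, and Lemma 4.2 gives $\sum_t\langle N_t,Y_t\rangle^2\le Ck\ell^2$. Adding these bounds proves the lemma. □

### 4.3 Comparison of the two filters

Run the filters for $H$ and $H'$ on the same sequence $y$, drawn from $\mathbb Q$. Put
$$u_{t,i}=m'_{t,i}-m_{t,i},\qquad d_t=\hat y_t-\hat y'_t .$$
Then $u_{t,1}=0$. For $i\ge2$, (9) gives
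$$u_{t+1,i}=u_{t,i}+z_{t,i}\zeta_t+K'_{t,i}\frac{d_t}{s'_t},\qquad z_{t,i}:=K'_{t,i}\frac{s_t}{s'_t}-K_{t,i}. \tag{11}$$

The idea of the next lemma is as follows. Information travels from $g_1$ along the tridiagonal chain to the first entry where $H$ and $H'$ differ. The resulting discrepancy travels back along the chain. Each step in either direction costs a factor $\sqrt\rho$.

**Lemma 4.4** *With $\mathbb Q$-probability at least $1-C/n$,*
$$\sum_{t\le k}\big(d_t^2+(s_t-s'_t)^2\big)\le C/\ell .$$

*Proof.* We first fix a good event. For predictable real numbers $v_\tau$ and a fixed interval, put $X=\sum v_\tau\zeta_\tau$ and $U=\sum v_\tau^2$, with both sums over that interval. Integrating $\mathbb Ee^{\theta X-\theta^2U/2}\le1$ against $\theta\sim N(0,1/\omega)$, as in [4], gives
$$\mathbb E\Big[\sqrt{\tfrac\omega{\omega+U}}\;\exp\Big(\frac{X^2}{2(\omega+U)}\Big)\Big]\le1 .$$
Take $\omega=n^{-3}$. By Markov's inequality, outside an event of probability $n^{-4}$ the bound $U\le n$ implies $X^2\le13\ell(U+n^{-3})$.

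Apply this to all intervals and all coordinates of the sequences $(K_{\tau,i})_\tau$ and $(z_{\tau,i})_\tau$. With probability at least $1-C/n$, each of these vector sequences $(v_\tau)$ then satisfies, for every $t$,
$$\Big\|\Big(\sum_{\tau\le r}v_\tau\zeta_\tau\Big)_{r\le t}\Big\|_V^2\le13\ell\Big(\sum_{\tau\le t}\|v_\tau\|^2+\frac1n\Big)\qquad\text{whenever }\sum_{\tau\le t}\|v_\tau\|^2\le n . \tag{12}$$

On this event we prove by induction on $t$ that the sequences $m_i=(m_{\tau,i})_{\tau\le t}$ and $u_i=(u_{\tau,i})_{\tau\le t}$ satisfy
$$\|m_i\|_V\le\sqrt n\,\rho^{i/2},\qquad\|u_i\|_V\le\sqrt n\,\rho^{(P+1-i)/2}\qquad(1\le i\le p). \tag{13}$$
For $i=1$ this always holds, because $m_1$ has orthogonal increments and $\|\Pi_kg_1\|^2\le n\rho$. For $i\ge2$ it holds at $t=1$, where both vectors vanish.

Assume (13) at time $t$, and restrict all matrices and sequences to the first $t$ steps. Since $i\le(P+1)/2$, we also have $\|m'_i\|_V\le2\sqrt n\rho^{i/2}$.

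*Step 1: the linear terms.* Let $i\ge2$. In (8) only indices $j\ge i-1$ occur, so $\|a_{\tau,i}\|\le C\rho^{(i-1)/2}$. For a unit vector $w$, apply Lemma 4.2 to $X_\tau=wm_{\tau,j}^\top$. This gives
$$\|\mathcal A_i\|_F,\ \|\mathcal A'_i\|_F\le C\sqrt k\,\rho^{(i-1)/2},\qquad\|\mathcal A_i\|,\ \|\mathcal A'_i\|\le C\ell\rho^{(i-1)/2}. \tag{14}$$
By (10), the same bounds hold for $\mathcal K_i$ and $\mathcal K'_i$. Furthermore,
$$a'_{\tau,i}-a_{\tau,i}=\frac2{\sqrt n}\sum_j\big(H'_{ij}N_\tau u_{\tau,j}+(H'_{ij}-H_{ij})N_\tau m_{\tau,j}\big).$$
The first term requires $j\le i+1$. By Lemma 4.1, the second requires $j\ge P-i$. Hence
$$\|\mathcal A'_i-\mathcal A_i\|_F\le C\sqrt k\,\rho^{(P-i)/2}. \tag{15}$$

*Step 2: the predicted means.* We have
$$S'(m'_\tau)-S(m_\tau)=\frac1{\sqrt n}\sum_{i,j}\Big(H'_{ij}\big(u_{\tau,i}m_{\tau,j}'^{\top}+m_{\tau,i}u_{\tau,j}^\top\big)+(H'_{ij}-H_{ij})\,m_{\tau,i}m_{\tau,j}^\top\Big).$$
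The terms with $H'_{ij}$ require $|i-j|\le1$, and the last term requires $i+j\ge P$. By (13), this matrix sequence has $V$-norm at most $C\sqrt n\rho^{P/2}$. Lemma 4.2 gives
$$\|d\|\le C\ell\sqrt n\,\rho^{P/2}. \tag{16}$$

*Step 3: the gains.* By (14) and (15), the matrix $D=\mathcal A'\mathcal A'^\top-\mathcal A\mathcal A^\top$ satisfies
$$\|D\|_F\le\sum_{i\ge2}\|\mathcal A'_i-\mathcal A_i\|_F\big(\|\mathcal A_i\|+\|\mathcal A'_i\|\big)\le C\ell\sqrt k\,\rho^{(P-1)/2}.$$
For $\theta\in[0,1]$, let $R_\theta$ be the Cholesky factor of $I+\mathcal A\mathcal A^\top+\theta D$. By (14), this matrix lies between $I$ and $2I$. The matrix $R_\theta^{-1}\dot R_\theta$ is the lower triangular part of $R_\theta^{-1}DR_\theta^{-\top}$, with the diagonal halved. Thus $\|\dot R_\theta\|_F\le2\|D\|_F$, and
$$\|s'-s\|\le\|R'-R\|_F\le C\ell\sqrt k\,\rho^{(P-1)/2}. \tag{17}$$
By (10), $\|\mathcal K'_i-\mathcal K_i\|_F\le\|\mathcal A'_i-\mathcal A_i\|_F+\|R'-R\|_F\|\mathcal A_i\|$. Moreover, $\|K'_\tau\|\le1$ and $s'_\tau\ge1$. For $i\ge2$ we obtain
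$$\Big(\sum_{\tau\le t}\|z_{\tau,i}\|^2\Big)^{1/2}\le\|\mathcal K'_i-\mathcal K_i\|_F+\|s'-s\|\le C\sqrt k\,\rho^{(P-i)/2}. \tag{18}$$
The logarithmic factors are absorbed here because $\ell^2\sqrt\rho\to0$.

*Step 4: closing the induction.* Let $2\le i\le p$. The squares of the bounds $C\sqrt k\rho^{(i-1)/2}$ in (14) and $C\sqrt k\rho^{(P-i)/2}$ in (18) lie between $1$ and $n$, so (12) applies. The sequence of partial sums of the last term in (11) has $V$-norm at most $\|\mathcal K'_i\|\|d\|$. Using $k\le n\rho/\ell^2$, we find at time $t+1$
$$\|m_i\|_V\le C\sqrt{\ell k}\,\rho^{(i-1)/2}\le C\ell^{-1/2}\sqrt n\,\rho^{i/2},$$
$$\|u_i\|_V\le C\sqrt{\ell k}\,\rho^{(P-i)/2}+C\ell^2\sqrt n\,\rho^{(P+i-1)/2}\le C\big(\ell^{-1/2}+\ell^2\rho\big)\sqrt n\,\rho^{(P+1-i)/2}.$$
For large $n$ this is (13) at time $t+1$.

Finally, (16) and (17) at $t=k$ bound the sum in the lemma by $C\ell^2n\rho^P=C/\ell$. □

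**Theorem 4.1** *Let $P\ge2$, $\varepsilon<\varepsilon_{P-1}$ and $\delta\in(0,\infty]$. For all sufficiently large $n$, every algorithm that estimates $G_\delta(e^1)$ with relative error $\varepsilon$ for all $f_1\in\mathcal Q(\mu,L)$ needs more than $n^{1-1/P}/(\log n)^4$ evaluations.*

*Proof.* In this proof all laws are laws of $y$. Since $s_t,s'_t\ge1$,
$$\mathrm{KL}\big(N(\hat y_t,s_t^2)\,\|\,N(\hat y'_t,s_t'^2)\big)\le2\big(d_t^2+(s_t-s'_t)^2\big).$$
The right-hand side is a function of $y_1,\dots,y_{t-1}$.

Let $\mathbb Q''$ use the transition laws of $\mathbb Q'$ as long as the partial sum in Lemma 4.4, including the current term, is at most $C/\ell$. Afterwards let it use those of $\mathbb Q$. Then $\mathrm{KL}(\mathbb Q\|\mathbb Q'')\le2C/\ell$. By Pinsker's inequality and Lemma 4.4, the switch has probability $o(1)$ under $\mathbb Q''$. The laws $\mathbb Q''$ and $\mathbb Q'$ agree on the event that no switch occurs. Hence $\mathbb Q$ and $\mathbb Q'$ have total variation distance $o(1)$.

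By Lemma 4.3, the pairs $\mathbb P,\mathbb Q$ and $\mathbb P',\mathbb Q'$ also have distance $o(1)$. All these estimates are uniform in $g_1$ and the seed. So the outputs of an algorithm with $k$ evaluations on the two instances (6) have total variation distance $o(1)$.

By (5), a successful algorithm would make this distance at least $1/3-o(1)$. Since $k\ge n^{1-1/P}/\ell^4$ by (4), the theorem follows. □

### 4.4 Necessity of quasi-analyticity and of convexity

Part (i) of the next theorem is the converse of Theorem 3.2. Bounds of the type in part (ii) are known from testing positive semidefiniteness [11], and we include the short proof.

**Theorem 4.2**

*(i) Suppose $\mathcal C(M)$ is not quasi-analytic. Then there is an $\varepsilon>0$ such that, for every $n$, estimating $G_1(e^1)$ with additive error $\varepsilon$ for all $f_1\in\mathcal C(M)$ needs at least $n/12$ evaluations.*

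*(ii) Estimating $G_1(e^1)$ with additive error $1/10$ for all $f_1(x)=\frac12x^\top Ax$ with symmetric $A$ and $\|A\|\le1$ needs $\Omega(n)$ evaluations.*

*Proof.* (i) By Lemma 2.2(ii) there is a nonzero smooth $u\ge0$ supported in $[1/2,1]$ with $|u^{(j)}|\le M_{j+2}$ for all $j$. Let $\psi''=u$ and $\psi=0$ on $(-\infty,1/2]$. Put $\theta=\min\{1,M_1/(1+M_2)\}$. For every unit vector $v$, the functions
$$-\theta v^\top x\qquad\text{and}\qquad\theta\big(\psi(v^\top x)-v^\top x\big)$$
belong to $\mathcal C(M)$. Their gains are $\theta$ and $\theta\max_{|s|\le1}(s-\psi(s))$. The second is smaller, because $\psi\geq0$ and $\psi(1)>0$. Let $\varepsilon$ be a third of the difference.

Draw $v$ uniformly and run an algorithm with $k$ evaluations on both functions, using the same seed. Let $\Pi$ be the projector onto the span of its queries on the linear function. If $\|\Pi v\|\le1/2$, then both runs receive the same answers. By Lemma 2.3, the outputs differ with probability at most $4k/n$. Both outputs are correct, and hence different, with probability at least $1/3$. Therefore $k\ge n/12$.

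(ii) With $W$ as above and an independent $h\sim N(0,I_n)$, compare $A=W/20$ with $A=W/20-\frac3{4n}hh^\top$. With probability tending to one, both matrices have norm at most one, and the gains are at most $0.05$ and at least $0.3$, respectively.

As in (7), the observations are $y_t=\xi_t$ in the first case and $y_t=\xi_t-15h^\top N_th/\sqrt n$ in the second. Under the first law, $h$ is independent of $y$. So the divergence of the first joint law of $(h,y)$ from the second is at most
$$\frac{225}{2n}\,\mathbb E\sum_t\big(2+(\operatorname{tr}N_t)^2\big)\le\frac{338k}n .$$
For $k\le n/4000$, Pinsker's inequality bounds the total variation distance by $0.21<1/3$. □

## 5 Numerical details

The upper bounds do not require unlimited precision. By the second part of Lemma 3.1, the tree values in Theorem 3.2 tolerate errors in $f_1$ that are bounded by a sufficiently small inverse power of $n$. The lower bounds hold even for exact values.

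The results are asymptotic in $n$. The number of paths in Theorem 3.1 is of order $q^{P+1}$, and $P\approx\frac12\sqrt\kappa\log(2/\varepsilon)$ for large $\kappa$ and small $\varepsilon$. A practical saving can therefore be expected only for many variables, moderate accuracy and well-conditioned problems. The exponent $c$ in Theorem 3.2 comes from a compactness argument and may be very small. No numerical experiments have been carried out.

## 6 Conclusions

For convex quasi-analytic objectives and fixed accuracy, the image space of a heterogeneous problem is cheaper to explore than its decision space. The entire front can be estimated from $o(n)$ expensive values, while a point that realizes a fixed fraction of the ideal gain can require $\Omega(n)$ values. A decision maker can thus inspect all trade-offs first and then pay only for the chosen solution.

Among the classes $\mathcal C(M)$, quasi-analyticity is exactly the condition for this saving. For strongly convex quadratics, the exponent is determined for every accuracy other than the thresholds (1). It remains open whether the polylogarithmic gap between Theorems 3.1 and 4.1 can be closed, and what the optimal exponent is for analytic objectives that are not quadratic.
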